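# The Kalman–Yakubovich–Popov Lemma on Semialgebraic Curves and the Size of Exact LMI Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman–Yakubovich–Popov lemma converts a frequency-domain inequality on the imaginary axis into a linear matrix inequality (LMI). We prove such a lemma for every closed semialgebraic set of complex frequencies with no interior points and no isolated points. For $n$ states and $m$ inputs, the LMI has one Hermitian variable and size at most $2en+(g+r)m$. Here $e$, $g$ and $r$ are the degree, the genus, and the number of arcs and ovals of the set. The strict version requires no assumption on the system. For controllable systems we prove the nonstrict version, and show that the smallest size of any exact LMI test lies between $\mu n-2e^2m$ and $\mu n+(3g+r)m$, for an explicit integer $\mu$ between $e$ and $2e$.

## 1 Introduction

Many specifications on a linear system $\dot x=Ax+Bu$, with $A\in\mathbf C^{n\times n}$ and $B\in\mathbf C^{n\times m}$, are quadratic inequalities imposed at every frequency in a set $\Lambda$. Define
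$$\mathcal B(s)=\{(x,u)\mid (sI-A)x=Bu\},\qquad \mathcal B(\infty)=\{(x,u)\mid x=0\}.$$
For a Hermitian matrix $M$, the strict and nonstrict frequency-domain inequalities are
$$z^*Mz>0\quad\text{for all }s\in\Lambda\text{ and nonzero }z\in\mathcal B(s),\tag{1}$$
$$z^*Mz\ge0\quad\text{for all }s\in\Lambda\text{ and }z\in\mathcal B(s).\tag{2}$$
When $\Lambda$ is the extended imaginary axis, the Kalman–Yakubovich–Popov (KYP) lemma replaces (1) by an LMI of size $n+m$. Under a condition on the uncontrollable modes it does the same for (2). Balakrishnan and Vandenberghe [BV03, Lemmas 1 and 2] derive both statements from semidefinite programming duality.

In this paper $\Lambda$ is any nonempty closed semialgebraic subset of the extended plane without interior or isolated points. It may be singular, disconnected, and of any genus. In terms of the invariants defined in §3.1, the results are as follows.

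- *A KYP lemma on $\Lambda$.* Condition (1) is equivalent to one LMI of the classical form, of size at most $2en+(g+r)m$ (Theorem 1). The same holds for (2) if $(A,B)$ is controllable (Theorem 2).

- *The optimal size, up to a term independent of $n$.* For controllable $(A,B)$, the smallest LMI equivalent to (2), with arbitrary auxiliary variables, has size $\mu n+O(m)$, with explicit constants depending on $\Lambda$ (Theorem 3). An irreducible component of degree $e_i$ contributes $e_i$ to $\mu$ if all its real branches lie in $\Lambda$, and $2e_i$ otherwise. For a circular arc the minimum is exactly $2n+m$.

- *Convex hulls.* The convex hull of a compact irreducible real curve of degree $d$ without isolated points has a Hermitian semidefinite representation of size at most $d^2-d+3$ (§5.3).

The KYP lemma was extended to segments of lines and circles in [IMF00, IH05]. The closest earlier extension is that of Pipeleers, Iwasaki and Hara [PIH14]. It covers particular curves, given by a polynomial equation and inequality that satisfy additional conditions, and includes unions of segments. The idea of treating several frequencies at once and decoupling them is already present there. Jindal and Zalar [JZ26] use a matrix pencil whose eigenvalues sweep out a union of intervals for a similar purpose.

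For controllable single-input systems, the existence of some LMI for (2) follows from Scheiderer's theorem on convex hulls of curves [Sch18a]. He points out that his proof gives no explicit bounds, and asks for a more constructive approach. Bounds in genus one appear in [Sch11, KS22], and [Sch24] bounds the size of the individual blocks. Our contributions are the form of the LMI for a general curve, the bound on its total size, and a lower bound with the optimal coefficient of $n$. The tools we borrow are credited where they are used.

We write $\hat{\mathbf C}=\mathbf C\cup\{\infty\}$, $\hat{\mathbf R}=\mathbf R\cup\{\infty\}$, and $\mathcal S^n$ for the Hermitian $n\times n$ matrices. The blocks of $M$ are $M_{11}\in\mathcal S^n$, $M_{12}$ and $M_{22}\in\mathcal S^m$. For a divisor $D$ on a compact Riemann surface, $L(D)$ is the space of meromorphic functions $a$ with $\operatorname{div}a\ge-D$. A *real curve* is a compact connected Riemann surface $X$ with an antiholomorphic involution $\sigma$. Its fixed set is $X(\mathbf R)$. We put $a^\dagger=\overline{a\circ\sigma}$, and call $a$ *real* if $a^\dagger=a$.

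## 2 Duality

### 2.1 Theorems of alternatives

We use three facts from [BV03, §2]. Let $\mathcal A$ be a linear map into $\mathcal S^n$, and let $A_0\in\mathcal S^n$.

- **ALT 1.** The inequality $\mathcal A(x)+A_0>0$ is infeasible if and only if some nonzero $Z\ge0$ satisfies $\mathcal A^{\rm adj}(Z)=0$ and $\mathbf{Tr}\,A_0Z\le0$.
- **ALT 3.** Suppose the range of $\mathcal A$ contains no nonzero positive semidefinite matrix. Then $\mathcal A(x)+A_0\ge0$ is infeasible if and only if some $Z\ge0$ satisfies $\mathcal A^{\rm adj}(Z)=0$ and $\mathbf{Tr}\,A_0Z<0$.
- **Dual attainment.** Suppose a subspace $\mathcal L\subseteq\mathcal S^n$ contains a positive definite matrix. Then every linear functional on $\mathcal L$ that is nonnegative on its positive semidefinite elements has the form $W\mapsto\mathbf{Tr}\,ZW$ with $Z\ge0$.

### 2.2 Matrix pencils

Let $\hat E,\hat F\in\mathbf C^{a\times b}$ and $\hat M\in\mathcal S^b$. For $\omega\in\hat{\mathbf R}$, let $\mathcal Z_\omega$ be the nullspace of $\hat F-j\omega\hat E$. Here and below such a pencil is read as $\hat E$ at $\omega=\infty$. Let $\mathcal Z=\bigcup_\omega\mathcal Z_\omega$. The following proposition is the argument of [Ran96, BV03], written for pencils.

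**Proposition 1**

1. *A matrix $Z\ge0$ satisfies $\hat EZ\hat F^*+\hat FZ\hat E^*=0$ if and only if it is a finite sum of matrices $zz^*$ with $z\in\mathcal Z$.*
2. *There exists $P\in\mathcal S^a$ with $\hat F^*P\hat E+\hat E^*P\hat F-\hat M<0$ if and only if $z^*\hat Mz>0$ for all nonzero $z\in\mathcal Z$.*
3. *There exists $P$ making this matrix negative semidefinite on the span of $\mathcal Z$ if and only if $z^*\hat Mz\ge0$ for all $z\in\mathcal Z$.*

*Proof.* Each $zz^*$ with $z\in\mathcal Z$ satisfies the equation. Conversely, let $Z=UU^*$ satisfy it. Then $V_\pm=(\hat F\pm\hat E)U$ satisfy $V_+V_+^*=V_-V_-^*$, so $V_+=V_-Q$ for a unitary $Q$. Take an orthonormal eigenbasis $Qq_i=\theta_iq_i$ and put $z_i=Uq_i$. Then $Z=\sum z_iz_i^*$ and $(\theta_i-1)\hat Fz_i=(\theta_i+1)\hat Ez_i$. Since $|\theta_i|=1$, we have $z_i\in\mathcal Z$.

Statement 2 follows from statement 1 and ALT 1. For statement 3, restrict the data to the span of $\mathcal Z$. The quadratic form of $\hat F^*P\hat E+\hat E^*P\hat F$ vanishes on the spanning set $\mathcal Z$, so it can be semidefinite only if it is zero. Hence ALT 3 applies. □

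## 3 Frequency curves

### 3.1 Invariants

A *frequency curve* is a nonempty closed set $\Lambda\subset\hat{\mathbf C}$, without interior or isolated points, such that $\Lambda\cap\mathbf C$ is a semialgebraic subset of $\mathbf R^2$.

A *Hermitian polynomial* is a real-valued polynomial in $s$ and $\bar s$. Its *degree* is its degree in $s$. Those of degree less than $a$ form a real vector space of dimension $a^2$.

The Zariski closure of $\Lambda\cap\mathbf C$ consists of distinct irreducible curves $\phi_i(s,\bar s)=0$, each meeting $\Lambda$ in an infinite set. Each $\phi_i$ is Hermitian, of degree $e_i$ say, and is irreducible over $\mathbf C$.

Let $X_i$ be the compact Riemann surface of $\phi_i(s,s')=0$, and let $g_i$ be its genus. The map $(s,s')\mapsto(\bar s',\bar s)$ makes it a real curve. The first coordinate is a meromorphic function $\lambda$ of degree $e_i$, which is injective on $X_i(\mathbf R)$ outside a finite set.

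Let $\Gamma_i$ be the set of nonisolated points of $\{p\in X_i(\mathbf R)\mid\lambda(p)\in\Lambda\}$. It is a disjoint union of finitely many closed arcs and circles, $r_i\ge1$ in all, and $\Lambda=\bigcup_i\lambda(\Gamma_i)$.

We call $\Gamma_i$ *complete* if it equals $X_i(\mathbf R)$, and *separating* if $X_i\setminus\Gamma_i$ is disconnected. A separating $\Gamma_i$ is complete, because $X_i\setminus X_i(\mathbf R)$ has at most two components and every real point lies in the closure of each. Define
$$e=\sum_ie_i,\qquad g=\sum_ig_i,\qquad r=\sum_ir_i,$$
$$\mu=2e-\sum_{\Gamma_i\text{ complete}}e_i,\qquad\delta=2e-\sum_{\Gamma_i\text{ separating}}e_i.$$
Then $e\le\mu\le\delta\le2e$, and the genus formula gives $g\le(e-1)^2$.

**Example 1** The following table lists some values.

| $\Lambda$ | $e$ | $g$ | $r$ | $\mu$ | $\delta$ |
|---|---|---|---|---|---|
| line or circle | 1 | 0 | 1 | 1 | 1 |
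| $r$ disjoint arcs of a line or circle | 1 | 0 | $r$ | 2 | 2 |
| noncircular ellipse | 2 | 0 | 1 | 2 | 2 |
| arc of such an ellipse | 2 | 0 | 1 | 4 | 4 |
| $(\Re s)^4+(\Im s)^4=1$ | 4 | 3 | 1 | 4 | 8 |

### 3.2 Orthonormal functions on a cover

A curve of positive genus has no rational parametrization. It can nevertheless be swept out by one real parameter, several points at a time.

**Proposition 2** *Let $X$ be a real curve of genus $g$, and let $\Gamma\subseteq X(\mathbf R)$ be a disjoint union of $r\ge1$ closed arcs and circles. There exist a real curve $Y$, of genus $\gamma$ say, a holomorphic map $\pi:Y\to X$ commuting with the involutions, and a real meromorphic function $t$ on $Y$ of degree $k\le g+r$, with the following properties.*

1. *$Y(\mathbf R)=\pi^{-1}(\Gamma)$. The degree of $\pi$ is one if $\Gamma$ is separating, and two otherwise. If $\Gamma$ is complete, $\pi$ is unramified.*
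2. *$Y(\mathbf R)$ is the union of the fibers $T_\omega=t^{-1}(\omega)$, $\omega\in\hat{\mathbf R}$. Each consists of $k$ distinct points.*
3. *There is an effective divisor $D$ of degree $\gamma+k-1$, without real points, and a basis $f=(f_1,\dots,f_k)^T$ of $L(D)$, such that for every $\omega\in\hat{\mathbf R}$ the vectors $f(p)$, $p\in T_\omega$, are an orthonormal basis of $\mathbf C^k$.*

The proof is in Appendix A. It rests on the theorem of Ahlfors [Ahl50], with the degree bound of Gabard [Gab06]. Statement 3 is a version of a known construction for definite determinantal representations; see [Vin93, PV13, Han17, KS20].

### 3.3 Constant matrices attached to the curve

Keep the notation of Proposition 2, and let $\Pi$ be an effective divisor on $Y$. By statement 3, $L(D-T_\omega)=0$ for $\omega\in\hat{\mathbf R}$. Since $D-T_\omega$ has degree $\gamma-1$, it is nonspecial, and so is every larger divisor. The Riemann–Roch theorem gives
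$$\dim L(D+\Pi-T_\omega)=\deg\Pi,\qquad\dim L(D+\Pi)=\deg\Pi+k.\tag{3}$$
Let $\zeta$ and $\xi$ be columns whose entries are bases of $L(D+\Pi)$ and $L(D+\Pi-T_\infty)$. The entries of $\xi$, $t\xi$ and $f$ lie in $L(D+\Pi)$. Hence there are constant matrices $E,F,G$ with
$$\xi=E\zeta,\qquad jt\,\xi=F\zeta,\qquad f=G\zeta.\tag{4}$$
For $p\in Y(\mathbf R)$, put $\zeta_p=(\eta^c\zeta)(p)$, where $\eta$ is a local coordinate vanishing at $p$ and $c$ is the multiplicity of $p$ in $\Pi$.

**Proposition 3** *For every $\omega\in\hat{\mathbf R}$, the vectors $\zeta_p$, $p\in T_\omega$, are a basis of the nullspace of $F-j\omega E$.*

*Proof.* The entries of $(F-j\omega E)\zeta$ are a basis of $L(D+\Pi-T_\omega)$. This subspace of $L(D+\Pi)$ is the common kernel of the $k$ functionals $a\mapsto(\eta^ca)(p)$, $p\in T_\omega$. By (3) it has codimension $k$, so these functionals are a basis of its annihilator. Their coordinate vectors are the $\zeta_p$. □

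Now let $\Lambda$ be a frequency curve. Apply the construction to each $(X_i,\Gamma_i)$. Write $\lambda$ also for $\lambda\circ\pi$, and take $\Pi$ to be its pole divisor. Define a fourth matrix $H$ by $\lambda f=H\zeta$.

We let $Y$ be the disjoint union of the covers, stack the columns $f,\zeta,\xi$ (each extended by zero to the other components), and take direct sums of the matrices. Proposition 3 and the orthonormality of the $f(p)$ remain valid. The resulting matrices
$$E,F\in\mathbf C^{\delta\times(\delta+k)},\qquad G,H\in\mathbf C^{k\times(\delta+k)},\qquad k\le g+r,$$
depend only on $\Lambda$. We have $\lambda(Y(\mathbf R))=\Lambda$ and
$$G\zeta_p=\alpha_pf(p),\qquad H\zeta_p=\beta_pf(p).\tag{5}$$
Here $(\alpha_p,\beta_p)=(1,\lambda(p))$ if $\lambda(p)$ is finite. Otherwise $\alpha_p=0$ and $\beta_p\ne0$.

## 4 The KYP lemma on a frequency curve

Given $A$, $B$ and $M$, let the columns of $N$ be a basis of the nullspace $\mathcal N$ of
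$$J=\begin{bmatrix}H\otimes I_n-G\otimes A&\ -I_k\otimes B\end{bmatrix}.$$
Define
$$\hat E=\begin{bmatrix}E\otimes I_n&0\end{bmatrix}N,\qquad\hat F=\begin{bmatrix}F\otimes I_n&0\end{bmatrix}N,$$
$$\hat M=N^*\begin{bmatrix}G^*G\otimes M_{11}&G^*\otimes M_{12}\\G\otimes M_{12}^*&I_k\otimes M_{22}\end{bmatrix}N.$$
Through $N$, we regard the sets $\mathcal Z_\omega$ and $\mathcal Z$ of §2.2 as subsets of $\mathcal N$.

We will need a description of the linear functionals on $\mathbf C^{(\delta+k)n}\times\mathbf C^{km}$. Evaluation at $(\zeta\otimes x,f\otimes u)$ identifies them with the rows of functions
$$b=\begin{bmatrix}b_1&b_2\end{bmatrix},\qquad b_1\in L(D+\Pi)^{1\times n},\quad b_2\in L(D)^{1\times m},\tag{6}$$
the value being $b_1x+b_2u$. Since
$$J(\zeta\otimes x,f\otimes u)=f\otimes\big((\lambda I-A)x-Bu\big),$$
the combinations of the rows of $J$ correspond to
$$b=y\begin{bmatrix}\lambda I-A&-B\end{bmatrix},\qquad y\in L(D)^{1\times n}.\tag{7}$$

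### 4.1 Strict inequalities

**Theorem 1 (KYP lemma on a curve)** *Let $\Lambda$ be a frequency curve, and let $A$, $B$ and $M=M^*$ be arbitrary. Then (1) holds if and only if there exists $P\in\mathcal S^{\delta n}$ such that*
$$\hat F^*P\hat E+\hat E^*P\hat F-\hat M<0.\tag{8}$$
*This LMI has size $\delta n+km\le2en+(g+r)m$.*

*Proof.* The function $\lambda$ is nonconstant on each component of $Y$, so the row (7) vanishes only if $y=0$. Thus $J$ has rank $kn$, and $\dim\mathcal N=\delta n+km$.

Fix $\omega\in\hat{\mathbf R}$. By Propositions 2 and 3, a pair $(w,v)$ satisfies $((F-j\omega E)\otimes I)w=0$ exactly when it has an expansion
$$w=\sum_{p\in T_\omega}\zeta_p\otimes\tilde x_p,\qquad v=\sum_{p\in T_\omega}f(p)\otimes u_p,$$
and the expansion is unique. By (5), this pair lies in $\mathcal N$ if and only if
$$(\beta_pI-\alpha_pA)\tilde x_p=Bu_p\quad\text{for all }p\in T_\omega.$$
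Put $z_p=(\alpha_p\tilde x_p,u_p)$. If $\lambda(p)$ is finite, the equation says that $z_p\in\mathcal B(\lambda(p))$. If $\lambda(p)=\infty$, then $z_p=(0,u_p)$ is an arbitrary element of $\mathcal B(\infty)$, and the equation determines $\tilde x_p$.

Hence $(w,v)\mapsto(z_p)$ is an isomorphism from $\mathcal Z_\omega$ onto $\bigoplus_{p\in T_\omega}\mathcal B(\lambda(p))$. Moreover,
$$(G\otimes I)w=\sum_{p\in T_\omega} f(p)\otimes\alpha_p\tilde x_p.$$
Because the $f(p)$ are orthonormal, the value of the form $\hat M$ at $(w,v)$ is
$$\sum_{p\in T_\omega}z_p^*Mz_p.\tag{9}$$
As $\omega$ varies, the points $\lambda(p)$ run through exactly $\Lambda$. So $\hat M$ is positive on $\mathcal Z\setminus\{0\}$ if and only if (1) holds. Proposition 1 completes the proof. □

**Example 2** For the imaginary axis, take $\lambda=jt$, $f=\xi=1$ and $\zeta=(1,\lambda)^T$. Then $E=G=[1\ \ 0]$ and $F=H=[0\ \ 1]$. With $(x,u)$ as coordinates on $\mathcal N$, we get $\hat E=[I\ \ 0]$, $\hat F=[A\ \ B]$ and $\hat M=M$. Theorem 1 becomes [BV03, Lemma 1], whose hypothesis $M_{22}>0$ is condition (1) at $s=\infty$.

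### 4.2 Nonstrict inequalities

**Theorem 2 (KYP lemma on a curve, nonstrict version)** *Let $\Lambda$ be a frequency curve and let $(A,B)$ be controllable. Then (2) holds if and only if there exists $P\in\mathcal S^{\delta n}$ such that*
$$\hat F^*P\hat E+\hat E^*P\hat F-\hat M\le0.\tag{10}$$
*For arbitrary $(A,B)$, the equivalence holds with (10) restricted to the span of $\mathcal Z$.*

*Proof.* The last statement follows from (9) and Proposition 1. It remains to show that $\mathcal Z$ spans $\mathcal N$ when $(A,B)$ is controllable.

Let the functional (6) vanish on $\mathcal Z$. At every real $p$ with $\lambda(p)$ finite, $b(p)$ annihilates $\mathcal B(\lambda(p))$, so it lies in the row space of $[\lambda(p)I-A\ \ {-B}]$. By controllability, $[sI-A\ \ {-B}]$ has a polynomial right inverse $R(s)$. Put $y=bR(\lambda)$. Then $b=y[\lambda I-A\ \ {-B}]$ at all these points, and hence identically on $Y$.

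Away from $\Pi$, the formula $y=bR(\lambda)$ shows that the poles of $y$ are bounded by $D$. At the points of $\Pi$, the formula $y=b_1(\lambda I-A)^{-1}$ shows the same. So $b$ has the form (7), and it vanishes on $\mathcal N$. □

**Remark 1** Sets with interior points cannot be admitted in general. For controllable single-input systems, (2) expresses nonnegativity on $\Lambda$ of an arbitrary Hermitian polynomial of degree at most $n$. If $\Lambda$ has interior points and $n$ is large, no LMI describes this condition [Sch18b].

There is a useful exception. Let $\Omega\subset\hat{\mathbf C}$ be a closed set whose boundary is a frequency curve. Suppose $A$ has no eigenvalue in $\Omega$, and $M_{11}\le0$. For $z=((sI-A)^{-1}Bu,u)$, the function $z^*Mz$ is superharmonic near $\Omega$, so its minimum is attained on the boundary. Theorem 1, applied to the boundary, then decides (1) on all of $\Omega$. Compare [BV03, Proposition 14] for the half-plane. ◇

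## 5 Bounds on the size of the LMI

Let $\mathcal K$ be the cone of matrices $M$ that satisfy (2). Define $\operatorname{size}(\Lambda,A,B)$ as the least $S$ for which there is a representation
$$\mathcal K=\{M\mid\mathcal A(M,y)+A_0\ge0\text{ for some }y\},\tag{11}$$
with $A_0\in\mathcal S^S$ and $\mathcal A$ a linear map into $\mathcal S^S$.

The number of real variables $y$ is unrestricted, and the coefficients may depend in any way on $\Lambda$, $A$ and $B$. Several LMIs count with the sum of their sizes. Linear equations may be added at no cost: since $\mathcal K$ has interior points, they can be eliminated by solving for some of the variables $y$.

**Theorem 3** *Let $\Lambda$ be a frequency curve and let $(A,B)$ be controllable. Then*
$$\mu n-2e^2m\ \le\ \operatorname{size}(\Lambda,A,B)\ \le\ \mu n+(3g+r)m.$$
*If $e=1$, the lower bound improves to $\mu n+m$. In particular, the size is exactly $n+m$ for a line or circle, and exactly $2n+m$ for a single arc of one.*

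Under controllability, $\mathcal B(s)$ depends continuously on $s\in\hat{\mathbf C}$. Finitely many points may therefore be omitted from $\Lambda$ in (2). We use this in both parts of the proof.

### 5.1 The lower bound

Let $\mathcal F$ be a convex cone of tuples $q=(q_1,\dots,q_m)$ of Hermitian polynomials that are nonnegative on $\Lambda\cap\mathbf C$. We identify polynomials that agree on this set. Each $q_l$ determines a real meromorphic function on each $X_i$, also written $q_l$.

A *lift of size $S$* expresses $\mathcal F$ as a linear image of $\{W\in\mathcal L\mid W\ge0\}$, for a subspace $\mathcal L\subseteq\mathcal S^S$.

It is well known that passing to a proper face reduces the size of a lift by one; see [FGP+22], and [Ave19] for related bounds. The factor two in $\mu$ comes from the second statement below.

**Proposition 4** *Suppose $\mathcal F$ has a lift of size $S$, and fix $i$ and $l$.*

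1. *Suppose some $q\in\mathcal F$ has $q_l\not\equiv0$ on $X_i$. Then there is a finite $s\in\lambda(\Gamma_i)$ such that $\{q\in\mathcal F\mid q_l(s)=0\}$ has a lift of size at most $S-1$.*
2. *Suppose some $q,q'\in\mathcal F$ satisfy $q_lq_l'<0$ on an open arc of $X_i(\mathbf R)$. Then the same holds with $S-2$.*

*Proof.* Restrict to the range of a positive semidefinite element of $\mathcal L$ of maximal rank, and apply a congruence. This allows us to assume $I\in\mathcal L$, without increasing $S$.

Write $q^W$ for the image of $W\in\mathcal L$. Every $W$ is dominated by a multiple of $I$, so $q^I_l\not\equiv0$ on $X_i$. For $p\in X_i(\mathbf R)$ outside a finite set, which includes the poles of $\lambda$, define
$$\ell_p(W)=q_l^W(p)/q_l^I(p).$$
If $p\in\Gamma_i$, then $\ell_p$ is nonnegative on the positive semidefinite elements of $\mathcal L$. By dual attainment there exists $Z$ with
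$$Z\ge0,\qquad\mathbf{Tr}\,ZW=\ell_p(W)\quad\text{for all }W\in\mathcal L.\tag{12}$$
In particular $\mathbf{Tr}\,Z=1$. For $W\ge0$, the condition $q^W_l(p)=0$ is equivalent to $ZW=0$. The corresponding face thus has a lift of size $S-\operatorname{rank}Z$. This proves statement 1.

For statement 2, suppose that all solutions of (12) have rank one, for all these $p\in\Gamma_i$. The average of two different solutions would have rank two, so there is a unique solution $Z(p)$. It is also the unique Hermitian solution of
$$Z^2=Z,\qquad\mathbf{Tr}\,ZW=\ell_p(W)\quad\text{for all }W\in\mathcal L.\tag{13}$$

Let $K$ be the field of real meromorphic functions on $X_i$. The map $p\mapsto Z(p)$ is semialgebraic. Hence, on some subarc of $\Gamma_i$, the real and imaginary parts of its entries are analytic and algebraic over $K$. They generate a finite extension of $K$. This extension has a primitive element $\theta=c(Z)$, where $c$ is a real linear functional with constant coefficients.

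Let $\psi$ be the minimal polynomial of $\theta$ over $K$. Write $Z=Q(\theta)$, where $Q$ is a polynomial whose coefficients are Hermitian matrices with real and imaginary parts over $K$. The equations (13) for $Q(\theta)$, and the equation $c(Q(\theta))=\theta$, are identities modulo $\psi$.

We may specialize these identities at every $p\in X_i(\mathbf R)$ outside a finite set. At such a point, $\psi_p$ is a real polynomial with simple roots, and $Q_p$ maps its real roots injectively to Hermitian solutions of (13). On the chosen subarc, $\psi_p$ therefore has exactly one real root. So the degree of $\psi$ is odd.

It follows that $\psi_p$ has a real root at all but finitely many points of $X_i(\mathbf R)$, including points outside $\Gamma_i$. At these points (13) has a Hermitian solution, which is positive semidefinite. Thus $\ell_p(W)\ell_p(W')\ge0$ for all positive semidefinite $W,W'\in\mathcal L$. This contradicts $q_lq_l'<0$ on an arc. □

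*Proof of the lower bounds in Theorem 3.* Take a representation (11) of size $S$. Since $0\in\mathcal K$, we can translate $y$ so that $A_0\ge0$. Then $\mathcal A(M,y)+cA_0\ge0$, with a new free variable $c$, also represents $\mathcal K$. Indeed, $c$ can be increased until it is positive, and $\mathcal K$ is a cone. So we may assume $A_0=0$.

The Brunovský form [Bru70] provides polynomial vectors $z_1(s),\dots,z_m(s)$ that are a basis of $\mathcal B(s)$ for every finite $s$. Their degrees $\kappa_l\ge0$ sum to $n$, and their $n+m$ coefficient vectors are a basis of $\mathbf C^{n+m}$.

Restrict $M$ to be block diagonal in this basis, with one block for each $l$. Then $q_l=z_l^*Mz_l$ is an arbitrary Hermitian polynomial of degree at most $\kappa_l$, and (2) says that every $q_l$ is nonnegative on $\Lambda\cap\mathbf C$. Let $\mathcal F$ be the cone of these tuples.

If $\mathcal A(M,y)=0$, then $\pm M\in\mathcal K$, so all the $q_l$ vanish on $\Lambda\cap\mathbf C$. Hence $q$ is a linear function of $\mathcal A(M,y)$, and $\mathcal F$ has a lift of size $S$.

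Put $\epsilon_i=1$ if $\Gamma_i$ is complete and $\epsilon_i=2$ otherwise, so that $\mu=\sum\epsilon_ie_i$. If $\epsilon_i=2$, there is a finite point $s_i\in\lambda(X_i(\mathbf R))\setminus\Lambda$, because distinct components meet in finitely many points. For small $\rho>0$, the Hermitian polynomial
$$h_i=|s-s_i|^2-\rho^2$$
has degree one, is positive on $\Lambda\cap\mathbf C$, and is negative on an arc of $X_i(\mathbf R)$.

We now apply Proposition 4 repeatedly, each time replacing the cone by the face obtained. We treat the indices $l$ in turn, and for each $l$ the components $i=1,2,\dots$ in turn. Put
$$a=\lceil\kappa_l/2\rceil-(e_1+\dots+e_{i-1}).$$
Suppose $\nu$ zeros of $q_l$ have been imposed during the treatment of $\Gamma_i$, where
$$\nu<\max(a,0)^2-\max(a-e_i,0)^2.\tag{14}$$
By counting dimensions, some Hermitian polynomial $b_0$ of degree less than $a$ vanishes at these $\nu$ points and is not divisible by $\phi_i$.

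Put $b=\phi_1\cdots\phi_{i-1}b_0$. It vanishes at all zeros imposed so far on $q_l$, is not identically zero on $X_i$, and satisfies $2\deg b+1\le\kappa_l$. The current face therefore contains the tuple with $b^2$ in position $l$ and zeros elsewhere. If $\epsilon_i=2$, it also contains the tuple with $h_ib^2$ in that position. By Proposition 4, one more zero reduces the size by at least $\epsilon_i$.

The right-hand side of (14) is at least $2e_ia-e_i^2$ for every integer $a$. Adding up the reductions gives
$$S\ \ge\ \sum_l\sum_i\epsilon_i\big(e_i\kappa_l-2e_i(e_1+\dots+e_{i-1})-e_i^2\big)\ \ge\ \mu n-2e^2m.$$

If $e=1$, replace $b^2$ by the product of the factors $|s-s'|^2$ over the $\nu$ imposed zeros $s'$. This product has degree $\nu$. We obtain a reduction by $\mu$ for $\nu=0,\dots,\kappa_l-1$, and a further reduction by one for $\nu=\kappa_l$. Hence $S\ge\mu n+m$. □

### 5.2 The upper bound

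*Proof of the upper bound in Theorem 3.* The cone $\mathcal K$ is the intersection of the cones for the sets $\lambda(\Gamma_i)$, and the claimed bound is additive. So it suffices to treat one pair $(X,\Gamma)$. If $\Gamma$ is separating or not complete, then $\delta=\mu$, and Theorem 2 gives the bound.

Suppose $\Gamma$ is complete but not separating, so that $\mu=e$ and $\delta=2e$. Then $\pi:Y\to X$ is an unramified double cover, $\gamma=2g-1$, and $\deg D=2g-2+k$. We will transfer the certificate (10) from $Y$ to $X$. Call a function on $Y$ even or odd according to its behavior under the exchange of sheets, which commutes with the real involution. Even functions are functions on $X$.

We first construct an odd function of modulus one on $Y(\mathbf R)$ with few poles. Take a nonzero real odd function $\chi_0$. Its square is a real function on $X$ that is nonnegative on $X(\mathbf R)$, since $\pi^{-1}(X(\mathbf R))=Y(\mathbf R)$. Witt's theorem [Wit34] states that a real meromorphic function that is nonnegative on $X(\mathbf R)$ is a sum of two squares of real meromorphic functions. Thus $\chi_0^2=aa^\dagger$ for some meromorphic $a$ on $X$.

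The function $\chi=a/\chi_0$ is odd and satisfies $\chi\chi^\dagger=1$. Its divisor therefore has the form $\pi^*(\Delta-\sigma\Delta)$. Adding a multiple of a real point to $\Delta$, we may assume $\deg\Delta=g$. By Riemann's inequality, $\Delta+\operatorname{div}c\ge0$ for some nonzero meromorphic $c$ on $X$. After replacing $\chi$ by $\chi c/c^\dagger$, we may assume that $\Delta$ is effective of degree $g$.

Now let $M\in\mathcal K$. Write the negative of the matrix in (10) as a sum of squared moduli of linear functionals, and represent these by rows $b$ of the form (6). The term involving $P$ vanishes on $\mathcal Z$. So (9) gives
$$z^*Mz=\sum_b|b(p)z|^2$$
for real $p$ with $\lambda(p)$ finite and $z\in\mathcal B(\lambda(p))$. Split $b=b_++b_-$ into even and odd parts, and average over the two sheets. Since $|\chi(p)|=1$,
$$z^*Mz=\sum_b\big(|b_+(p)z|^2+|(\chi b_-)(p)z|^2\big).\tag{15}$$

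The rows $b_+$ and $\chi b_-$ are even. As rows of functions on $X$, they belong to
$$\mathcal R=L(D'+\Pi_0)^{1\times n}\times L(D')^{1\times m},\qquad D'=\pi_*D+\sigma\Delta,$$
where $\Pi_0$ is the pole divisor of $\lambda$ on $X$. We have $\deg D'=3g-2+k>2g-2$. Hence $L(D')$ has dimension $k'=2g-1+k\le3g+r$, and $L(D'+\Pi_0)$ has dimension $k'+e$.

The rows $y[\lambda I-A\ \ {-B}]$ with $y\in L(D')^{1\times n}$ annihilate $\mathcal B(\lambda)$. They form a subspace of $\mathcal R$ of dimension $k'n$. Let the rows of $\Psi$ be a basis of a complement; there are $en+k'm$ of them. By (15), there exists $W\ge0$ in $\mathcal S^{en+k'm}$ with
$$z^*Mz=z^*\Psi(p)^*W\Psi(p)z\tag{16}$$
for all $p\in\Gamma$ outside the support of $D'+\Pi_0$ and all $z\in\mathcal B(\lambda(p))$.

Conversely, (16) and $W\ge0$ imply $M\in\mathcal K$. Condition (16) defines a linear subspace of pairs $(M,W)$. We have therefore represented $\mathcal K$ with size $en+k'm\le\mu n+(3g+r)m$. □

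**Remark 2** For an arc of a line or circle, the generalized KYP lemma of [IH05] uses two inequalities, of sizes $n+m$ and $n$. By Theorem 3, their total size cannot be reduced for any controllable pair. ◇

### 5.3 Convex hulls of curves

The matrices (4) also give an explicit bound in the compact case of [Sch18a].

**Proposition 5** *Let $X$, $\Gamma$, $g$ and $r$ be as in Proposition 2. Let $\Pi_0$ be an effective divisor of degree $d$ disjoint from $\Gamma$, and let $x=(x_1,\dots,x_\nu)$ consist of real functions in $L(\Pi_0)$. Take $\Pi=\pi^*\Pi_0$ in (4), and define $H_a$ by $(x_a\circ\pi)f=H_a\zeta$. Then the convex hull of $x(\Gamma)$ is*
$$\big\{(\mathbf{Tr}\,H_aZG^*)_{a=1}^{\nu}\ \big|\ Z\ge0,\ \ EZF^*+FZE^*=0,\ \ \mathbf{Tr}\,GZG^*=1\big\},$$
*where $Z$ is Hermitian of size at most $2d+g+r$.*

*Proof.* The size follows from (3). By Propositions 1 and 3, the first two constraints hold exactly when $Z$ is a sum of matrices $zz^*$ with $z=\sum_{p\in T_\omega}c_p\zeta(p)$, where $\omega$ may vary from term to term. For such a $z$, orthonormality gives
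$$(Gz)^*Gz=\sum_p|c_p|^2,\qquad(Gz)^*H_az=\sum_p|c_p|^2x_a(\pi(p)).$$
The displayed set thus consists exactly of the convex combinations of points of $x(\Gamma)$. □

Consider a compact irreducible real algebraic curve of degree $d$ in $\mathbf R^\nu$ without isolated points. Take $X$ to be its normalization and $\Gamma=X(\mathbf R)$. Harnack's inequality $r\le g+1$ and the bound $2g\le(d-1)(d-2)$ give a size of at most $d^2-d+3$.

## 6 Conclusions

The duality proof of the KYP lemma extends to every closed semialgebraic frequency set without interior or isolated points. The set enters only through four constant matrices. For controllable systems, duality also gives a lower bound, which determines the smallest size of an exact LMI test up to a term independent of the number of states.

We have not determined that term in general. Also, the function $t$ comes from an existence theorem, and we make no claim about the cost or conditioning of computing it.

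## A Proof of Proposition 2

We use the following theorem [Ahl50, Gab06].

> *Let $Y$ be a real curve of genus $\gamma$ such that $Y\setminus Y(\mathbf R)$ is disconnected and $Y(\mathbf R)$ has $b$ components. There is a nonconstant real meromorphic function $t$ on $Y$, of degree at most $(\gamma+b+1)/2$, with $t^{-1}(\hat{\mathbf R})=Y(\mathbf R)$.*

### A.1 The cover

If $\Gamma$ is separating, take $Y=X$. The theorem gives $k\le(g+r+1)/2\le g+r$.

Otherwise, let $\Gamma$ consist of $a$ arcs and $c$ circles. Cut two copies of $X$ along $\Gamma$ and glue them crosswise. The result is a connected double cover $\pi:Y\to X$, branched at the $2a$ endpoints of the arcs. By the Riemann–Hurwitz formula, $\gamma=2g-1+a$. The complement of $\pi^{-1}(\Gamma)$ consists of two disjoint copies of $X\setminus\Gamma$, whose points we write as $(p,\pm)$.

Define $\tau(p,\pm)=(\sigma p,\mp)$. The map $\sigma$ exchanges the two banks of $\Gamma$, and the gluing joins each bank in one sheet to the opposite bank in the other. So $\tau$ extends continuously to $Y$, fixing every point of $\pi^{-1}(\Gamma)$. Since $\pi\tau=\sigma\pi$, it is an antiholomorphic involution.

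Thus $Y(\mathbf R)=\pi^{-1}(\Gamma)$. This set disconnects $Y$ and has $a+2c$ components. The theorem gives
$$k\le\tfrac12\big((2g-1+a)+(a+2c)+1\big)=g+r.$$

In both cases $t$ is unramified on $Y(\mathbf R)$. Indeed, at a real ramification point at least four half-branches of $t^{-1}(\hat{\mathbf R})$ would meet, whereas $Y(\mathbf R)$ is a smooth curve. This proves statements 1 and 2.

### A.2 The orthonormal basis

Let $\tau$ denote the involution of $Y$ in either case. The ramification divisor of $t$ has degree $2\gamma-2+2k$, is invariant under $\tau$, and has no real points. Write it as $D+\tau D$, where $D$ is the part lying over the upper half-plane. Then $\deg D=\gamma+k-1$, and Riemann's inequality gives $\dim L(D)\ge k$.

For $u,v\in L(D)$, consider the rational function
$$\omega\mapsto\sum_{t(p)=\omega}u(p)v^\dagger(p).$$
The product $uv^\dagger$ can have poles only at ramification points. At a point of ramification index $\rho$, choose a local coordinate $\eta$ with $t-\omega_0=\eta^\rho$. The pole of $uv^\dagger$ there has order at most $\rho-1$. Summing over the $\rho$ local branches cancels every power of $\eta$ whose exponent is not divisible by $\rho$, and hence every negative power. The rational function therefore has no poles on $\hat{\mathbf C}$, and is constant.

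At real points $v^\dagger=\bar v$. It follows that
$$\langle u,v\rangle=\sum_{p\in T_\omega}u(p)\overline{v(p)}$$
does not depend on $\omega\in\hat{\mathbf R}$. If $\langle u,u\rangle=0$, then $u$ vanishes on all of $Y(\mathbf R)$, so $u=0$. This is thus an inner product on $L(D)$, and evaluation on each $T_\omega$ is an isometry into $\mathbf C^k$. Consequently $\dim L(D)=k$.

Let $f_1,\dots,f_k$ be an orthonormal basis. For each $\omega\in\hat{\mathbf R}$, the square matrix with columns $f(p)$, $p\in T_\omega$, has orthonormal rows. Its columns are therefore orthonormal as well, which is statement 3. □
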